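\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GME}{C_{\operatorname{GME}}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\dif}{\mathrm{dif}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of Local Isometry and Decoder Conditioning\\ for Geometry-Preserving Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
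\maketitle

\begin{abstract}
Latent generative models work in the image of an encoder and rely on a decoder to return to the data space. Lee, O'Neill, Zou, Calder and Lerman showed that an encoder with small Gromov-Monge embedding cost is nearly a local isometry, that its Jacobian is close to one, and that the loss of the decoder is therefore well conditioned. We prove the three statements together in about a page. The proof consists of the double-centering identity for squared distances, Taylor's formula and a geometric series. It bounds the distortion at each point and in each direction, so the original passage from averaged to uniform bounds is not needed, and it gives better exponents. The same identity yields a corrected form of the authors' Wasserstein bound for the generated distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

A latent generative model compresses data with an encoder, learns the distribution of the resulting codes, and maps new codes back with a decoder \citep{rombach}. How hard the decoder is to train depends on how much the encoder distorts the data. The Geometry-Preserving Encoder/Decoder (GPE) framework of \citet{gpe} limits this distortion by training the encoder first, on the Gromov-Monge embedding (GME) cost, which compares pairwise distances before and after encoding.

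The main theoretical result of that paper justifies this design. A small cost makes the encoder nearly a local isometry, so its Jacobian is close to one, so the Hessian of the reconstruction loss is well conditioned. These are Theorem~9, Corollary~10 and Theorem~15 there, and we restate them together as Theorem~\ref{thm:main}. The difficulty is that the cost is an average over pairs of points, while the conclusion concerns a derivative at a single point.

The original proof has four stages. It first extracts the second derivative of the distance error along each geodesic by means of a polynomial weight. It then integrates in polar coordinates and optimizes a radius, which bounds the distortion on average over points and directions. Next, a Lipschitz estimate and a volume argument remove the average over points. Finally, the fourth moments of the sphere remove the average over directions.

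We never introduce either average. Instead we fix a point and a direction, write the \emph{first} derivative of the encoder as a sum of integrals against mean-zero weights, and square the sum. By double centering, each term of the square is an integral of squared distances over \emph{pairs} of points, which is exactly what the cost controls. The last three stages are replaced by a geometric series. From the first stage we keep one polynomial weight, and for the Jacobian and decoder bounds in dimension at least two this weight is just a linear function.

The paper contains the following results.
\begin{itemize}
\item We prove one pointwise estimate and read off from it the local isometry, Jacobian and decoder bounds, with the original exponents and with constants that involve only the local geometry of the data manifold (Section~\ref{sec:theory}). This part is self-contained and uses nothing from the rest of the paper except the notation.
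\item As a by-product, we bound the Wasserstein error of the generated distribution (Section~\ref{sec:lgm}).
\item We determine the optimal exponent in the pointwise estimate, and show that two conditions used in the original proofs, but not listed in the original statements, are necessary (Appendix~\ref{app:sharp}).
\end{itemize}

\subsection{Related works}

\subsubsection{Geometry-preserving encoders}
The GME cost comes from \citet{gme}, who showed that a small cost gives a weak bi-Lipschitz bound for most pairs of points. The closest work to ours is \citet{gpe}. The main theorem is theirs, and we know of no other proof of it. \citet{braunsmann} connect a different pairwise loss with a local distortion energy, through $\Gamma$-convergence as the sampled pairs approach each other.

\subsubsection{Multi-dimensional scaling}
Double centering goes back to \citet{schoenberg} and \citet{young}, and is the basis of classical scaling. \citet{ajp} use it to prove perturbation bounds for finite point sets. Our Lemma~\ref{lem:center} is this classical identity followed by the Cauchy-Schwarz inequality, and Lemma~\ref{lem:affine} is a continuous relative of their Procrustes bound, built on the same least-squares map. Bounding a generation error through a Lipschitz decoder is also a known step; see \citet{korotin}.

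\subsubsection{Estimating derivatives from averages}
Weights with prescribed moments are standard in nonparametric estimation \citep{tsybakov}, and \citet{gpe} use a radial one. Telescoping over dyadic scales and interpolating between two bounds at each scale is a familiar way to prove Gagliardo-Nirenberg inequalities. Telescoping in each variable separately is the idea behind the formulas of \citet{smolyak}. Our contribution is to combine these devices with double centering.

\subsection{Structure of the paper}
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:theory} proves the main theorem. Section~\ref{sec:lgm} treats the generation error, and Section~\ref{sec:conclusion} concludes. The appendices contain the sharpness results and a sampling argument.

\section{Notation}\label{sec:notation}

The setting is that of \citet{gpe}. The data lie on a compact smooth $m$-dimensional submanifold $\M\subset\R^D$ without boundary, with the induced metric, and $X:\M\to\R^D$ denotes the inclusion. The data distribution $\mu$ has a density $\rho$ with respect to $\vol_\M$, and $0<\rho_{\min}\le\rho\le\rho_{\max}$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\|F\|_{C^q}=\max_{1\le j\le q}\sup_\M\|\nabla^jF\|$, where $\nabla$ is the covariant derivative.

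Fix $r\in(0,\frac12]$ below the injectivity radius, so small that the volume density in normal coordinates is at least $\frac12$ on every geodesic ball of radius $r$. By the \emph{local geometry} of $\M$ we mean $r$ and bounds on the derivatives of $X$.

For an encoder $T:\M\to\R^d$, the GME cost is
\[
\eps=\GME(T)=\iint\left(\log\frac{1+\|T(y)-T(z)\|^2}{1+\|y-z\|^2}\right)^2d\mu(y)\,d\mu(z).
\]
For $k\ge3$, the class $\mathcal T_\beta^k$ consists of the $C^k$ encoders with $\|T\|_{C^2}\le\beta$. (The original definition also fixes a translation, which plays no role.) Let $\sigma$ be the uniform probability measure on the unit tangent sphere $U_x\M$, and put
\[
A(x)=\int_{U_x\M}\bigl(\|dT_x(v)\|^2-1\bigr)^2d\sigma(v),
\qquad
J_T(x)=\sqrt{\det(dT_x^\top dT_x)}.
\]
The reconstruction loss of a decoder $S:T(\M)\to\R^D$ is $L_{\rec}(S)=\|S\circ T-X\|_\mu^2$. Its second variation $\delta^2L_{\rec}(S)(h,h)$ is the second derivative of $t\mapsto L_{\rec}(S+th)$ at $t=0$. The constant $C$ may change from line to line.

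\section{Geometric properties of GPE}\label{sec:theory}

\subsection{Double centering of the GME cost}

We first turn information about distances into information about inner products. Call $w\in L^2(\mu)$ a \emph{weight} if $\int w\,d\mu=0$. For weights $w,w'$ and a vector-valued map $F$ on $\M$, set
\[
w[F]=\int Fw\,d\mu,
\qquad
Q(w,w')=\langle w[T],w'[T]\rangle-\langle w[X],w'[X]\rangle.
\]

\begin{lemma}[Double centering]\label{lem:center}
Suppose the weights $w,w'$ vanish outside a set $U\subset\M$, and that $U$ and $T(U)$ have diameter at most $b$. Then
\[
|Q(w,w')|\le\tfrac12(1+b^2)\sqrt\eps\,\|w\|_\mu\|w'\|_\mu.
\]
\end{lemma}

\begin{proof}
We have
\[
Q(w,w')=-\frac12\iint\bigl(\|T(y)-T(z)\|^2-\|y-z\|^2\bigr)w(y)w'(z)\,d\mu(y)\,d\mu(z),
\]
because after expanding the squares, the terms that depend on only one variable integrate to zero. For $s,t\in[0,b^2]$, the mean value theorem gives $|s-t|\le(1+b^2)\bigl|\log\frac{1+s}{1+t}\bigr|$. The Cauchy-Schwarz inequality finishes the proof.
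\end{proof}

\subsection{Pointwise local isometry of the encoder}

We apply the lemma to weights that concentrate at a point and compute a derivative there. This controls the largest distortion of a unit tangent vector,
\[
\eta=\sup_{x\in\M}\ \sup_{v\in U_x\M}\bigl|\|dT_x(v)\|^2-1\bigr|.
\]

\begin{theorem}[Pointwise distortion]\label{thm:point}
Let $q\ge2$ be an integer, and let $T$ be a $C^q$ encoder with $\|T\|_{C^q}\le B$. Then
\[
\eta\le C\eps^\theta\qquad\text{for}\quad 0<\theta<\theta_q:=\frac{q-1}{m+2q},
\]
where $C$ depends only on $m,q,\theta,B,\rho_{\min}$ and the local geometry of $\M$.
\end{theorem}

\begin{proof}
Fix $x$ and $v\in U_x\M$. Identify the tangent space isometrically with $\R^m$ so that $v=e_1$. By the Riesz representation theorem in the finite-dimensional space of polynomials of degree less than $q$, there is a polynomial $P$, depending only on $m$ and $q$, with
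\[
\int_{\|z\|<1}p(z)P(z)\,dz=\partial_1p(0)\qquad\text{whenever }\deg p<q.
\]
(For $q=2$, it is a multiple of $z_1$.) Let $\omega\ge\rho_{\min}/2$ be the density of $\mu$ in normal coordinates at $x$. For $j\ge0$ put $r_j=2^{-j}r$, and define $\phi_j(\exp_x(r_jz))=r_j^{-m-1}P(z)/\omega(r_jz)$ for $\|z\|<1$, with $\phi_j=0$ elsewhere. Then
\[
\int F\phi_j\,d\mu=\frac1{r_j}\int_{\|z\|<1}F(\exp_x(r_jz))P(z)\,dz,
\qquad
\|\phi_j\|_\mu\le Cr_j^{-m/2-1}.
\]
Taking $F=1$ shows that $\phi_j$ is a weight. For $F\in\{T,X\}$, Taylor's formula gives $F(\exp_x(r_jz))=p(z)+O(r_j^q)$ with $\deg p<q$ and $\partial_1p(0)=r_j\,dF_x(v)$. Hence $\phi_j[F]=dF_x(v)+O(r_j^{q-1})$. The weights $w_0=\phi_0$ and $w_j=\phi_j-\phi_{j-1}$, $j\ge1$, therefore satisfy
\begin{equation}\label{eq:series}
dF_x(v)=\sum_{j\ge0}w_j[F],
\qquad
\|w_j[F]\|\le C2^{-j(q-1)},
\qquad
\|w_j\|_\mu\le C2^{j(m/2+1)}.
\end{equation}

Square this absolutely convergent series for $F=T$ and for $F=X$, and subtract. Since $\|dX_x(v)\|=1$,
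\begin{equation}\label{eq:square}
\|dT_x(v)\|^2-1=\sum_{i,j\ge0}Q(w_i,w_j).
\end{equation}
All the weights vanish outside the geodesic ball of radius $r$ about $x$, so Lemma~\ref{lem:center} applies with $b=\max\{1,B\}$. We bound each term once by the lemma and once by the definition of $Q$, using \eqref{eq:series} both times. As $\min\{s,t\}\le s^{2\theta}t^{1-2\theta}$, we get
\[
|Q(w_i,w_j)|\le C\min\bigl\{\sqrt\eps\,2^{(i+j)(m/2+1)},\ 2^{-(i+j)(q-1)}\bigr\}
\le C\eps^\theta\,2^{-\kappa(i+j)},
\]
where $\kappa=q-1-\theta(m+2q)>0$. Summing over $i$ and $j$ proves the theorem.
\end{proof}

\subsection{Jacobian bounds and conditioning of the decoder}

The main theorem now follows by choosing $q$ and $\theta$. Its three parts are Theorem~9, Corollary~10 and Theorem~15 of \citet{gpe}.

\begin{theorem}[Local isometry and decoder conditioning]\label{thm:main}
Let $k\ge3$, $T\in\mathcal T_\beta^k$ and $c_{m,k}=\frac{k-2}{(m+2k)(m+1)}$. There are constants $C,K,\eps_0>0$ for which the following hold.
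\begin{enumerate}
\item[(a)] $\displaystyle\int_\M A\,d\mu\le\sup_\M A\le C\eps^{\frac{2k-4}{m+2k}}$.
\item[(b)] For every $x\in\M$,
\[
\exp(-K\eps^{c_{m,k}})\le J_T(x)\le\exp(K\eps^{c_{m,k}}),
\]
where the lower bound requires $\eps\le\eps_0$.
\item[(c)] If $T$ is an embedding, then for all $S$ and $h\neq0$ in $L^2(T(\M);\R^D)$,
\[
2\rho_{\min}\exp(-K\eps^{c_{m,k}})
\le\frac{\delta^2L_{\rec}(S)(h,h)}{\|h\|^2_{L^2(T(\M))}}
\le2\rho_{\max}\exp(K\eps^{c_{m,k}}),
\]
where the upper bound requires $\eps\le\eps_0$.
\end{enumerate}
The constants depend only on $m,k,\rho_{\min}$, the local geometry of $\M$, and a bound on derivatives of $T$. For $C$ this is a bound on $\|T\|_{C^k}$. For $K$ and $\eps_0$ it is $\beta$ if $m\ge2$, and a bound on $\|T\|_{C^3}$ if $m=1$.
\end{theorem}

\begin{proof}
(a) We have $A\le\eta^2$. Apply Theorem~\ref{thm:point} with $q=k$ and $\theta=\frac{k-2}{m+2k}$.

(b) Take $q=2$ if $m\ge2$, and $q=3$ if $m=1$. Then $c_{m,k}<\frac1{2m+2}\le\theta_q$, so Theorem~\ref{thm:point} gives $m\eta\le K\eps^{c_{m,k}}$ for some $K$. The eigenvalues of $dT_x^\top dT_x$ lie in $[1-\eta,1+\eta]$. Thus $J_T\le(1+\eta)^{m/2}\le e^{m\eta}$. Define $\eps_0$ by $K\eps_0^{c_{m,k}}=m/2$. If $\eps\le\eps_0$, then $\eta\le\frac12$ and $J_T\ge(1-\eta)^{m/2}\ge e^{-m\eta}$.

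(c) The loss is quadratic in $S$, and $T$ multiplies volume by $J_T$. Hence the quotient equals
\[
\frac{2\int_\M\|h\circ T\|^2\rho\,d\vol_\M}{\int_\M\|h\circ T\|^2J_T\,d\vol_\M},
\]
and the claim follows from (b).
\end{proof}

In particular, the condition number of the reconstruction loss is at most $(\rho_{\max}/\rho_{\min})\exp(2K\eps^{c_{m,k}})$ for small $\eps$. If the constants may depend on $\|T\|_{C^k}$, then taking $q=k$ in (b) replaces $c_{m,k}$ by $\frac{k-2}{m+2k}$, which is $m+1$ times larger.

\begin{remark}[Comparison with the original statements]\label{rem:compare}
Theorem~\ref{thm:main} assumes nothing beyond what is used in \citet{gpe}. Besides the standing bound $\rho_{\min}$, the proofs there rely on two conditions that the statements do not list. The Taylor remainder in the proof of their Theorem~9 requires a bound on the $k$th derivatives of $T$, which all three results inherit. The proof of their Corollary~10 assumes that the cost is small. Examples~\ref{ex:bump} and~\ref{ex:ellipse} show that the theorem becomes false if the dependence on higher derivatives or the smallness condition is removed. For (b) and (c), the original statements assert that $K$ depends on $T$ only through its $C^2$ norm. We have just proved this for $m\ge2$. For $m=1$ it holds exactly when $k\le12$, and in all cases $K$ can be chosen independent of $k$; see Appendix~\ref{app:sharp}.
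\end{remark}

\section{Generation error of GPE}\label{sec:lgm}

With linear weights in place of concentrated ones, Lemma~\ref{lem:center} also controls the error of the whole generative model. In this section $\M$ is connected and $T\in\mathcal T_\beta^k$ is an embedding. A flow map $R$ transports a prior $\nu$ to the latent space. As in Assumption~1 of \citet{gpe}, the measure $R_\#\nu$ lies on $T(\M)$ and has density at most $c\rho_{\max}\beta^m$ with respect to $\vol_{T(\M)}$. We write $\eps_{\rec}=L_{\rec}(S)$, and $W_1$ for the Wasserstein distance with Euclidean cost.

Constants in this section may depend on $\M,\mu,\beta$ and $c$. In particular $b=\max\{\diam\M,\diam T(\M)\}\le C$, so Lemma~\ref{lem:center} applies to all weights. We first show that a good affine decoder exists.

\begin{lemma}[Affine decoder]\label{lem:affine}
There is an affine map $\Lambda:\R^d\to\R^D$ with Lipschitz constant at most $1+C\sqrt\eps$ such that $\|\Lambda\circ T-X\|_\mu\le C\sqrt\eps$.
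\end{lemma}

\begin{proof}
Translate so that $X$ and $T$ have mean zero. The covariance $\Sigma$ of $\mu$ is invertible on the linear span $V$ of $\M$. For $e\in V$, the weight $w_e=\langle\Sigma^{-1}e,X\rangle$ satisfies $w_e[X]=e$ and $\|w_e\|_\mu\le C\|e\|$. Define $L:V\to\R^d$ by $Le=w_e[T]$. Since $Q(w_e,w_e)=\|Le\|^2-\|e\|^2$, Lemma~\ref{lem:center} gives $\|L\|\le1+C\sqrt\eps$.

For a unit vector $e\in V$, the weight $w=\langle e,L^\top T-X\rangle$ satisfies $Q(w_e,w)=\|w\|_\mu^2$, so the same lemma gives $\|w\|_\mu\le C\sqrt\eps$. Sum the squares over an orthonormal basis of $V$, and take $\Lambda=L^\top$.
\end{proof}

\begin{theorem}[Generation error]\label{thm:gen}
Under the assumptions of this section,
\[
W_1\bigl(\mu,(S\circ R)_\#\nu\bigr)\le W_1(T_\#\mu,R_\#\nu)+C\bigl(\sqrt\eps+\sqrt{\eps_{\rec}}\bigr).
\]
\end{theorem}

\begin{proof}
Since $J_T\le\beta^m$, the density of $T_\#\mu$ is at least $\rho_{\min}\beta^{-m}$, and so $R_\#\nu\le C\,T_\#\mu$. The triangle inequality through $(\Lambda\circ T)_\#\mu$ and $(\Lambda\circ R)_\#\nu$ bounds the left side by
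\[
\|X-\Lambda\circ T\|_\mu+(1+C\sqrt\eps)\,W_1(T_\#\mu,R_\#\nu)+C\|\Lambda\circ T-S\circ T\|_\mu.
\]
The first norm is at most $C\sqrt\eps$, the last is at most $C\sqrt\eps+\sqrt{\eps_{\rec}}$, and $W_1(T_\#\mu,R_\#\nu)\le b$.
\end{proof}

Standard concentration inequalities put this bound in the empirical form of Theorem~16 of \citet{gpe}. Let $\hat\mu_n$ be the empirical measure of $n\ge2$ independent samples from $\mu$, drawn independently of $T$. Let $\hat\eps$ be the average of the GME integrand over pairs of samples with distinct indices, and let $\eps_{\dif}=W_1(T_\#\hat\mu_n,R_\#\nu)$. The following corollary is proved in Appendix~\ref{app:sample}.

\begin{corollary}\label{cor:sample}
Let $1<\alpha<\beta$ and $\tau>0$. With probability at least $1-2e^{-n\tau^2/2}$,
\[
W_1\bigl(\mu,(S\circ R)_\#\nu\bigr)\le
C\left(\frac{\hat\eps+(\log\beta)^2\tau}{(\log\alpha)^2}+\sqrt{\eps_{\rec}}\right)
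+\eps_{\dif}+Cn^{-1/m}+(\alpha^2-1)^{1/2}.
\]
\end{corollary}

\begin{remark}
The original bound specifies the dependence of its constants more narrowly, including an explicit factor $\beta^m$, and we do not claim that dependence. It also has $\eps_{\rec}$ where we have $\sqrt{\eps_{\rec}}$. The square root is necessary. Take $T=X$, $R_\#\nu=\mu$ and $S(y)=y+te$ with $\|e\|=1$ and $t>0$. Then $\hat\eps=0$, $\eps_{\rec}=t^2$, and the generation error is $t$. Letting $n\to\infty$, $\tau\to0$ and $\alpha\to1$ in this order, a bound linear in $\eps_{\rec}$ would give $t\le Ct^2$ for all $t>0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The GME cost controls inner products of mean-zero averages of the encoder. Concentrated averages recover the differential at a point, which gives local isometry and the conditioning of the decoder in one step. Linear averages give an affine decoder and a bound on the generation error. The logarithm enters only through the mean value theorem in Lemma~\ref{lem:center}, so the proofs apply equally when $\log(1+s)$ is replaced by any $C^1$ function on $[0,\infty)$ with positive derivative.

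\appendix

\section{Sharpness of Theorems~\ref{thm:point} and~\ref{thm:main}}\label{app:sharp}

The results of this appendix support Remark~\ref{rem:compare}. They are not used in the proofs above.

\begin{example}[A small bump]\label{ex:bump}
Fix $x\in\M$, $v\in U_x\M$ and $q\ge2$. Choose $\psi\in C_c^\infty(\R^D)$ with $\psi(z)=\langle v,z\rangle$ for $\|z\|\le1$, and let
\[
T(y)=y+t^q\,\psi\bigl((y-x)/t\bigr)\,v.
\]
For small $t>0$ this is a smooth embedding, and $\|T\|_{C^q}$ is bounded independently of $t$. It moves points by $O(t^q)$, and only on a set of measure $O(t^m)$. Since $s\mapsto\log(1+s^2)$ is Lipschitz, $\eps\le Ct^{m+2q}$. On the other hand, $dT_y(u)=u+t^{q-1}\langle v,u\rangle v$ when $\|y-x\|<t$, and $v$ is nearly tangent at such $y$. Therefore
\[
\eta\ge2t^{q-1},\qquad J_T(x)=1+t^{q-1},\qquad \int A\,d\mu\ge C^{-1}t^{m+2q-2}.
\]
Letting $t\to0$ shows that Theorem~\ref{thm:point} fails for every $\theta>\theta_q$.

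Now take $q=2$, so that these encoders lie in $\mathcal T_\beta^k$ for a fixed $\beta$ and every $k$. With constants that depend on $T$ only through $\beta$, part (a) of Theorem~\ref{thm:main} fails when $\frac{2k-4}{m+2k}>\frac{m+2}{m+4}$, and so for all large $k$. For $m=1$, part (b) fails when $c_{1,k}>\frac15$, that is, when $k\ge13$. So does part (c), as one sees by taking $\mu$ uniform and $h$ concentrated near $T(x)$.
\end{example}

\begin{example}[A flattened circle]\label{ex:ellipse}
Let $\mu$ be uniform on the unit circle and let $T(y_1,y_2)=(y_1,ty_2)$ with $0<t\le1$. Then $\|T\|_{C^k}=1$ for all $k$, and $\eps\le(\log5)^2$, while $J_T(1,0)=t$. As $h$ concentrates at $T(1,0)$, the quotient in Theorem~\ref{thm:main}(c) tends to $2\rho/t$. Letting $t\to0$ shows that both uses of the condition $\eps\le\eps_0$ are necessary.
\end{example}

A slightly more careful summation of \eqref{eq:square} reaches the exponent $\theta_q$, which is optimal by Example~\ref{ex:bump}.

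\begin{proposition}\label{prop:end}
Theorem~\ref{thm:point} holds for all $0<\theta\le\theta_q$, with $C$ independent of $\theta$.
\end{proposition}

\begin{proof}
The case $\eps=0$ follows from Theorem~\ref{thm:point}, and the case $\eps\ge1$ from $\eta\le1+B^2$. So we may assume $0<\eps<1$ and $\theta=\theta_q$. Choose $P$ to reproduce $\partial_1p(0)$ for all $p$ of degree at most $q$. Then \eqref{eq:series} still holds, and $\|w_i[X]\|\le C2^{-iq}$ because $X$ is smooth. Applying Lemma~\ref{lem:center} to $Q(w_i,w_i)=\|w_i[T]\|^2-\|w_i[X]\|^2$ gives
\[
\|w_i[T]\|+\|w_i[X]\|\le C2^{-i(q-1)}g_i,
\qquad g_i=2^{-i}+\eps^{1/4}2^{i(q+m/2)}.
\]
Consequently
\[
\sum_{j\ge0}|Q(w_i,w_j)|
\le C\sum_{l\in\mathbb Z}\min\bigl\{\sqrt\eps\,2^{l(m/2+1)},\ g_i2^{-l(q-1)}\bigr\}
\le C\eps^{\theta_q}g_i^{1-2\theta_q},
\]
where we split the sum at the point where the two geometric sequences cross. Define $N>0$ by $2^{N(q+m/2)}=\eps^{-1/4}$. Then $\sum_{0\le i\le N}g_i^{1-2\theta_q}\le C$. By symmetry, the terms of \eqref{eq:square} with $\min\{i,j\}\le N$ contribute at most $C\eps^{\theta_q}$. By \eqref{eq:series}, the others contribute at most $C2^{-2N(q-1)}=C\eps^{\theta_q}$.
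\end{proof}

Using Proposition~\ref{prop:end} in the proof of Theorem~\ref{thm:main}(b) makes $K$ independent of $k$. It also allows $q=2$ when $m=1$ and $k\le12$, since then $c_{1,k}\le\frac15=\theta_2$.

\section{Proof of Corollary~\ref{cor:sample}}\label{app:sample}

We use three published facts about $n$ independent, identically distributed samples.
\begin{itemize}
\item A $U$-statistic of order two with kernel in $[0,H]$ falls below its mean by more than $H\tau$ with probability at most $\exp(-2\lfloor n/2\rfloor\tau^2)$ \citep{hoeffding}.
\item A function that changes by at most $H/n$ when one sample changes exceeds its mean by more than $H\tau$ with probability at most $\exp(-2n\tau^2)$ \citep{mcdiarmid}.
\item If the samples lie in a bounded set whose covering numbers at scale $t$ are $O(t^{-s})$, with $s>2$, then the expected $W_1$ distance between their law and their empirical measure is $O(n^{-1/s})$ \citep[Corollary~1.2]{blg}.
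\end{itemize}

\begin{proof}
We may assume $n\tau^2\ge1$, since otherwise the stated probability is negative. The GME integrand is at most $(\log(1+b^2))^2$, and $Z=W_1(T_\#\mu,T_\#\hat\mu_n)$ changes by at most $b/n$ when one sample changes. Apply the three facts, the last to $T(\M)$ with $s=\max\{m,3\}$. With probability at least $1-2e^{-n\tau^2/2}$,
\[
\eps\le\hat\eps+C\tau,
\qquad
Z\le C(n^{-1/m}+n^{-1/3}+\tau).
\]
Put $u=\hat\eps+(\log\beta)^2\tau$. Since $n^{-1/3}\le\tau^{2/3}\le\sqrt\tau+\tau$, Theorem~\ref{thm:gen} and the triangle inequality give
\[
W_1\bigl(\mu,(S\circ R)_\#\nu\bigr)\le\eps_{\dif}+Cn^{-1/m}+C\sqrt{\eps_{\rec}}+C(\sqrt u+u).
\]
Let $a=\log\alpha$, so that $0<a<\log\beta$. Then $C\sqrt u\le a+C^2u/(4a)$, and hence $C(\sqrt u+u)\le a+C'u/a^2$ with $C'$ independent of $\alpha$. Finally, $a^2\le e^{2a}-1=\alpha^2-1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2020)]{ajp}
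E.~Arias-Castro, A.~Javanmard and B.~Pelletier.
Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning.
\emph{J. Mach. Learn. Res.}, 21, 2020. arXiv:1810.09569.

\bibitem[Boissard and Le~Gouic(2014)]{blg}
E.~Boissard and T.~Le~Gouic.
On the mean speed of convergence of empirical and occupation measures in Wasserstein distance.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 50(2):539--563, 2014. Numbering as in arXiv:1105.5263.

\bibitem[Braunsmann et~al.(2022)]{braunsmann}
J.~Braunsmann, M.~Rajkovi\'c, M.~Rumpf and B.~Wirth.
Convergent autoencoder approximation of low bending and low distortion manifold embeddings.
arXiv:2208.10193, 2022.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Korotin et~al.(2019)]{korotin}
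A.~Korotin, V.~Egiazarian, A.~Asadulaev, A.~Safin and E.~Burnaev.
Wasserstein-2 generative networks.
arXiv:1909.13082, 2019.

\bibitem[Lee et~al.(2023)]{gme}
W.~Lee, Y.~Yang, D.~Zou and G.~Lerman.
Monotone generative modeling via a Gromov-Monge embedding.
arXiv:2311.01375, 2023.

\bibitem[Lee et~al.(2025)]{gpe}
W.~Lee, R.~C.~W. O'Neill, D.~Zou, J.~Calder and G.~Lerman.
Geometry-preserving encoder/decoder in latent generative models.
arXiv:2501.09876, 2025. Numbering as in the version of June 2026.

\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Rombach et~al.(2022)]{rombach}
R.~Rombach, A.~Blattmann, D.~Lorenz, P.~Esser and B.~Ommer.
High-resolution image synthesis with latent diffusion models.
In \emph{Proc. CVPR}, 2022.

\bibitem[Schoenberg(1935)]{schoenberg}
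I.~J. Schoenberg.
Remarks to Maurice Fr\'echet's article ``Sur la d\'efinition axiomatique d'une classe d'espace distanci\'es vectoriellement applicable sur l'espace de Hilbert''.
\emph{Ann. of Math.}, 36:724--732, 1935.

\bibitem[Smolyak(1963)]{smolyak}
S.~A. Smolyak.
Quadrature and interpolation formulas for tensor products of certain classes of functions.
\emph{Dokl. Akad. Nauk SSSR}, 148:1042--1045, 1963.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[Young and Householder(1938)]{young}
G.~Young and A.~S. Householder.
Discussion of a set of points in terms of their mutual distances.
\emph{Psychometrika}, 3:19--22, 1938.

\end{thebibliography}

\end{document}
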